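\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cP}{c_{\rm P}}
\newcommand{\cG}{c_{\rm G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}

\title[Donsker--Varadhan formula in finite time]{Donsker--Varadhan formula and transport inequalities on graphs in finite time}
\author{Claude}
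\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the occupation measure of a reversible Markov process on a finite graph with an arbitrary metric. We prove a two-sided, finite-time Donsker--Varadhan formula, with the exact rate function, for all functionals that are $\lambda$-Lipschitz in the distance $W_1$. The error is at most a universal multiple of $\lambda$ times the worst mean $W_1$-error of $\lceil gt\rceil$ independent samples, where $g$ is the least spectral gap of the generator plus a $\lambda$-Lipschitz potential. On every finite metric space this bound is attained, up to a constant, by some process and functional. A second bound uses flows, and improves the rate on tori of dimension at least two. We also show that a transportation-information inequality controls the deviations of all Lipschitz observables simultaneously, beyond an additive threshold. The loss in the exponent is arbitrarily small, and for the quadratic inequality there is none in an explicit range.
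\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60F10; 60E15; 05C81; 49Q22.

\medskip
\noindent{\bf Keywords:} graph; occupation measure; large deviations; transport inequality; chaining.

\section{Introduction}

Consider a connected graph $G=(V,E)$ with $2\le |V|<\infty$, each edge being counted with both orientations. Let $(X_t)$ be the Markov process with generator
$$\LL f(x)=\sum_y q(x,y)(f(y)-f(x)),$$
whose rates are positive exactly on $E$. Suppose that $Q(x,y):=\mu(x)q(x,y)$ is symmetric for a probability measure $\mu$. With $D_\e f=f(y)-f(x)$ for $\e=(x,y)$, the energy of $f$ and the Donsker--Varadhan information of a probability measure $\nu\in\MM_1(V)$ are
$$\EE(f)=\frac12\sum_{\e\in E}(D_\e f)^2Q(\e),\qquad I(\nu)=\EE\big(\sqrt{d\nu/d\mu}\big).$$
Let $\rho$ be any metric on $V$ and $W_1$ its Wasserstein distance. We write $\cP$, $c_{\rm LS}$ and $\cG$ for the best constants in
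$${\rm Var}_\mu(f)\le \cP\EE(f),\qquad {\rm Ent}_\mu(f^2)\le 2c_{\rm LS}\EE(f),\qquad W_1(\nu,\mu)^2\le 2\cG I(\nu).$$

Let $L_t=\frac1t\int_0^t\delta_{X_s}ds$ be the occupation measure. For a continuous functional $\Phi$ on $\MM_1(V)$, put
$$\Lambda_t(\Phi)=\frac1t\log\sup_{\phi,\psi}\ee_\mu\big[\phi(X_0)\psi(X_t)e^{t\Phi(L_t)}\big],\qquad
\Lambda(\Phi)=\sup_\nu\{\Phi(\nu)-I(\nu)\},$$
where $\phi,\psi\ge0$ range over unit vectors of $L^2(\mu)$. In particular, for every initial law $\beta$,
\begin{equation}\label{beta}
\ee_\beta\, e^{t\Phi(L_t)}\le \|d\beta/d\mu\|_2\,e^{t\Lambda_t(\Phi)}.
\end{equation}
The theorem of Donsker and Varadhan \cite{DV} gives $\Lambda_t(\Phi)\to\Lambda(\Phi)$ as $t\to\infty$. When $\Phi$ is linear, the Feynman--Kac formula gives equality at every $t$. This equality is the source of the deviation inequalities of \cite{Wu,GLWY}, such as
\begin{equation}\label{single}
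\pp_\beta\big(L_t(f)-\mu(f)\ge r\big)\le \|d\beta/d\mu\|_2\,e^{-tr^2/(2\cG)}
\end{equation}
for each fixed $1$-Lipschitz $f$. Ma, Wang and Wu \cite{MWW} estimated $c_{\rm LS}$ and $\cG$ by random paths, which makes \eqref{single} explicit on any graph.

\vskip0.3cm
Much less is known at finite time for nonlinear $\Phi$, even for $\Phi=W_1(\cdot,\mu)$, which corresponds to the supremum over $f$ in \eqref{single}. Brydges, van der Hofstad and K\"onig \cite{BHK} proved an upper bound for general functionals, with an error of order $|V|t^{-1}\log t$. The theory of nonlinear large deviations \cite{CD,El,Au} replaces the size of the space by the complexity of the gradients of $\Phi$, but its finer results concern product measures. A union bound over a net of gradients, as in \cite{Au}, gives the error $t^{-1/(d+1)}$ in dimension $d$. Concentration of $W_1(L_t,\mu)$ has been obtained for independent samples \cite{BGV,FG,DFM} and for contractive chains \cite{Bo,Ri}. Under a spectral gap and assumptions on the dimension, the mean is estimated in \cite{BL,FG,Wa,SWWZ,PP}.

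\vskip0.3cm
Our aim is a nonlinear version of the Feynman--Kac equality whose error is no larger than the sampling error. Let $M(n)$ be the largest mean $W_1$-distance between a probability measure on $V$ and the empirical measure of $\lceil n\rceil$ independent samples from it. Theorem \ref{main} states that
$$|\Lambda_t(\Phi)-\Lambda(\Phi)|\le C\lambda M(gt)$$
for all $t>0$ and all $\lambda$-Lipschitz $\Phi$, convex or not. Here $C$ is universal, and $g$ is a lower bound for the spectral gaps of $\LL+f$, with $f$ being $\lambda$-Lipschitz. One may take $g=1/(2\cP)$ if $8\cP\cG\lambda^2\le1$. Theorem \ref{flowthm} is a version for general classes of functionals, which takes the small scales of the process into account.

As a consequence, for $8\cP r^2\le \cG$ the bound \eqref{single} holds for all $f$ at once, with the same right-hand side:
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+CM(t/\cP)\big)\le \|d\beta/d\mu\|_2\,e^{-tr^2/(2\cG)}.$$
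Theorem \ref{conc} covers all $r$, with a factor $1-\eps$ in the exponent and a threshold that involves only samples from $\mu$.

\vskip0.3cm
Section 2 contains the variational formula and Section 3 the concentration inequalities. Section 4 treats the torus and shows that the error $M(gt)$ cannot be improved in general. It also shows that $g$ cannot always be replaced by $1/\cP$, and that the threshold cannot be replaced by a multiple of $\ee_\mu W_1(L_t,\mu)$. Unless stated otherwise, $C$ and $c$ denote positive universal constants.

\section{Donsker--Varadhan formula}

\subsection{Ground states, matching rates and chaining}

A function $f$ on $V$ is identified with the functional $\nu\mapsto\nu(f)$. Then $\Lambda(f)$ is the largest eigenvalue of $\LL+f$. Let $h_f>0$ be the corresponding unit eigenfunction, $\nu_f=h_f^2\mu$, and let $\gap(f)$ be the distance from $\Lambda(f)$ to the next eigenvalue. The function $\Lambda$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and
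$$R_f(u):=\Lambda(f+u)-\Lambda(f)-\nu_f(u)\ge0 .$$
We use the seminorms
$$\sigma_\nu(u)=\sqrt{{\rm Var}_\nu(u)},\qquad \|u\|_{\rm G}=\sup_{\nu\ne\mu}\frac{|\nu(u)-\mu(u)|}{\sqrt{2I(\nu)}}.$$
Thus $\cG$ is the supremum of $\|u\|_{\rm G}^2$ over $1$-Lipschitz $u$.

For a compact, convex and symmetric set $\FF$ of functions, write $\|\xi\|_\FF=\sup_{f\in\FF}\xi(f)$. We call $\Phi$ \emph{$\FF$-Lipschitz} if $|\Phi(\nu)-\Phi(\nu')|\le\|\nu-\nu'\|_\FF$. If $\FF_\rho$ is the set of $1$-Lipschitz functions vanishing at a given point $o$, then $\|\nu-\nu'\|_{\FF_\rho}=W_1(\nu,\nu')$.

Let $\hat\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. For real $n>0$ set
$$M(\nu,n)=\ee W_1(\hat\nu_{\lceil n\rceil},\nu),\qquad M(n)=\sup_\nu M(\nu,n).$$
Jensen's inequality gives, for integers $n\le n'$,
\begin{equation}\label{mono}
M(\nu,n')\le M(\nu,n)\le \frac{n'}{n}M(\nu,n').
\end{equation}
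For $V\subset[0,1]^d$, $M(n)$ is at most of order $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-1/d}$, according as $d=1$, $d=2$ or $d\ge3$; see \cite{AKT,Ta92,FG}.

For a set $T$ with a pseudometric $d$, Talagrand's functionals are
$$\gamma_j(T,d)=\inf\sup_{f\in T}\sum_{k\ge0}2^{k/j}\diam A_k(f),\qquad j=1,2.$$
The infimum is over \emph{admissible sequences}, that is, increasing sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le 2^{2^k}$, and $A_k(f)\in\mathcal A_k$ contains $f$. Let $N(T,d,s)$ be the least number of sets of diameter at most $s$ that cover $T$. We use three known results.

\begin{itemize}
\item[(T1)] (Dudley's bound \cite{Ta}.) $\gamma_j(T,d)\le C\int_0^\infty(\log N(T,d,s))^{1/j}ds$.
\item[(T2)] (Majorizing measure theorem \cite{Ta}.) For a centered Gaussian process $(Y_f)$ with $L^2$-distance $d$, one has $\gamma_2(T,d)\le C\,\ee\sup_TY_f$.
\item[(T3)] (\cite[Theorem 3.5]{Di}.) Suppose that for all $f,f'\in T$ and $x\ge0$,
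$$\pp\big(|Y_f-Y_{f'}|>\sqrt x\,d_2(f,f')+x\,d_1(f,f')\big)\le2e^{-x}.$$
Then for $f_0\in T$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_T|Y_f-Y_{f_0}|\le C\sum_{j=1,2}\big(\gamma_j(T,d_j)+x^{1/j}\diam(T,d_j)\big).$$
\end{itemize}

\subsection{The formula in finite time}

\begin{thm}\label{main}
Let $\lambda,g>0$, and assume that $\gap(f)\ge g$ for every $\lambda$-Lipschitz function $f$. Then for all $t>0$ and all $\Phi$ that are $\lambda$-Lipschitz for $W_1$,
$$|\Lambda_t(\Phi)-\Lambda(\Phi)|\le C\lambda M(gt).$$
If $8\cP\cG\lambda^2\le1$, the assumption holds with $g=1/(2\cP)$.
\end{thm}

\begin{thm}\label{flowthm}
Let $\FF$ be compact, convex and symmetric, and put
$$\vartheta=1+\sup_{f\in\FF}\frac{\|f\|_{\rm G}^2}{\gap(f)}.$$
Let $\NN\subset\FF$ be a finite $\eta$-net of $\FF$ for $\|\cdot\|_\infty$. Then for all $t>0$ and all $\FF$-Lipschitz $\Phi$,
$$|\Lambda_t(\Phi)-\Lambda(\Phi)|\le C\Big(\eta+\sqrt{\vartheta/t}\;\gamma_2(\NN,\|\cdot\|_{\rm G})\Big).$$
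If $8\cP\|f\|_{\rm G}^2\le1$ on $\FF$, then $\vartheta\le5/4$.
\end{thm}

\begin{remark}[Path method]
The seminorm in Theorem \ref{flowthm} can be bounded by flows. Assume that $\sum_yq(x,y)\le B$ for all $x$. Let $J$ be antisymmetric on $E$, with $\sum_yq(x,y)J(x,y)=u(x)-\mu(u)$. For $\nu=h^2\mu$, summation by parts and the Cauchy--Schwarz inequality give, as in \cite{MWW},
$$|\nu(u)-\mu(u)|\le\frac{\|J\|_\infty}2\sum_\e|D_\e(h^2)|Q(\e)\le\|J\|_\infty\sqrt{2BI(\nu)}.$$
Hence
\begin{equation}\label{flow}
\|u\|_{\rm G}\le\sqrt B\,\|J\|_\infty .
\end{equation}
Random self-avoiding paths $\gamma_{xy}$ from $x$ to $y$ provide such a flow:
$$J(\e)=\frac1{Q(\e)}\ee^\gamma\sum_{x,y}\big(1_{\gamma_{xy}}(\e)-1_{\gamma_{xy}}(\overleftarrow\e)\big)\big(u(x)-\mu(u)\big)\mu(x)\mu(y),$$
where $\overleftarrow\e$ is the reversed edge. The cancellations in this sum make $\|u\|_{\rm G}$ small for oscillating $u$.
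\end{remark}

The proofs cover the set of gradients by a coarse net, tilt the process by each point of the net, and chain inside each piece under the tilted measure. This two-step scheme comes from universal coding \cite{OH,CL}; see \cite{Mo} for the Gaussian case. To use it here we need second-order bounds for $\Lambda$ around every ground state. Part (i) of the next lemma is a standard perturbation estimate (compare \cite{Le}). Part (ii) says that transportation-information inequalities pass to ground state transforms.

\begin{lem}\label{pert}
For all functions $f$ and $u$:
\begin{itemize}
\item[(i)] $R_f(u)\le 2\sigma_{\nu_f}(u)^2/\gap(f)$ if $\|u\|_\infty\le\gap(f)/4$;
\item[(ii)] $R_f(u)\le72\big(1+\|f\|_{\rm G}^2/\gap(f)\big)\|u\|_{\rm G}^2$;
\item[(iii)] $\gap(f)\ge\big(1-\sqrt{2\cP}\,\|f\|_{\rm G}\big)/\cP$.
\end{itemize}
\end{lem}

\begin{proof}
Put $h=h_f$ and $g=\gap(f)$. Decompose a unit vector of $L^2(\mu)$ as $\phi=ah+\psi$ with $\psi\perp h$, and let $s=\|\psi\|_2$. Then
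$$A:=\Lambda(f)+\EE(\phi)-\mu(f\phi^2)=s^2\Lambda(f)+\EE(\psi)-\mu(f\psi^2)\ge gs^2,$$
and $R_f(u)=\sup_\phi\{\mu(u\phi^2)-\nu_f(u)-A\}$.

(i) Let $\bar u=u-\nu_f(u)$. Since $\|\bar u\|_\infty\le g/2$ and $\mu(\bar uh^2)=0$,
$$\mu(\bar u\phi^2)-A\le2\sigma_{\nu_f}(u)s-gs^2/2\le2\sigma_{\nu_f}(u)^2/g.$$

For (ii) and (iii) we may suppose that $\mu(f)=\mu(u)=0$, so that $\Lambda(f)\ge0$. Since $\EE(|\chi|)\le\EE(\chi)$, every function $\chi$ satisfies
\begin{equation}\label{form}
|\mu(u\chi^2)|\le\|u\|_{\rm G}\|\chi\|_2\sqrt{2\EE(\chi)},
\end{equation}
and the same holds with $f$ in place of $u$.

(ii) Let $v=\|f\|_{\rm G}$ and $\theta=1+v^2/g$. From $\EE(h)\le\mu(fh^2)$ and \eqref{form} we get $\EE(h)\le2v^2$, so $\EE(sh)\le2\theta A$. Also
$$\EE(\psi)\le A+vs\sqrt{2\EE(\psi)}\le A+v^2s^2+\EE(\psi)/2,$$
so $\EE(\psi)\le2\theta A$. If $s>0$, then
$$\phi^2-h^2=\frac a{2s}\big[(sh+\psi)^2-(sh-\psi)^2\big]+\psi^2-(sh)^2.$$
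Each of the four functions squared on the right has norm at most $\sqrt2s$ and energy at most $8\theta A$. By \eqref{form},
$$\mu(u\phi^2)-\nu_f(u)\le6\|u\|_{\rm G}\sqrt{8\theta A}\le A+72\theta\|u\|_{\rm G}^2.$$

(iii) If $\phi$ is a unit vector orthogonal to $1$, then $\EE(\phi)\ge1/\cP$, and \eqref{form} gives $\mu(f\phi^2)\le v\sqrt{2\cP}\,\EE(\phi)$. When $v\sqrt{2\cP}<1$, the min-max principle shows that the second eigenvalue of $\LL+f$ is at most $-(1-v\sqrt{2\cP})/\cP$. Otherwise there is nothing to prove.
\end{proof}

The tilted measures will have mass at most one. It is essential that we do not normalize them.

\begin{lem}\label{chain}
There is a universal $c_0\in(0,1/4]$ with the following property. Let $\qq$ be a measure of mass at most one, $Y$ a random linear form on $\rr^V$, and $p,\tilde p$ seminorms such that
$$\int e^{Y(u)}d\qq\le e^{p(u)^2}\quad\text{whenever }\tilde p(u)\le1 .$$
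Let $T$ be bounded, $f_0\in T$, $Z=\sup_{f\in T}Y(f-f_0)$ and $\gamma=\gamma_2(T,p)+\gamma_1(T,\tilde p)$. Then $\int Z\,d\qq\le C\gamma$. If moreover $\diam(T,\tilde p)\le c_0$, then
$$\log\int e^{2Z}d\qq\le C\big(\gamma+\diam(T,p)^2\big).$$
\end{lem}

\begin{proof}
Chernoff's bound gives $\qq(|Y(u)|>2\sqrt xp(u)+2x\tilde p(u))\le2e^{-x}$. This remains true if we complete $\qq$ to a probability by adding a point at which $Y=0$. Let $\Delta,\tilde\Delta$ be the diameters of $T$ for $p,\tilde p$, and note that $\Delta+\tilde\Delta\le\gamma$. By (T3), $Z$ is stochastically dominated by $C_1(\gamma+\Delta\sqrt\xi+\tilde\Delta\xi)$, where $\xi$ is a standard exponential variable and $C_1\ge1$ is universal. This proves the first claim.

We have $\ee e^{a\sqrt\xi}\le e^{C(a+a^2)}$ for $a\ge0$, and $\ee e^{a\xi}\le e^{2a}$ for $0\le a\le1/2$. The second claim follows from the Cauchy--Schwarz inequality, with $c_0=1/(8C_1)$.
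\end{proof}

\begin{lem}\label{key}
Let $\FF$, $\NN$, $\eta$ be as in Theorem \ref{flowthm}, and let $\tau\ge0$. Suppose that seminorms $p_f,\tilde p_f$ are given for each $f\in\FF$, and that:
\begin{itemize}
\item[(a)] $tR_f(u)\le p_f(u)^2$ whenever $\tilde p_f(u)\le1$;
\item[(b)] $\gamma_2(\NN,p_f)+\gamma_1(\NN,\tilde p_f)\le\tau$;
\item[(c)] $\NN$ is a union of at most $e^\tau$ sets $T$, each containing a point $f$ for which $\diam(T,p_f)^2\le\tau$ and $\diam(T,\tilde p_f)\le c_0$.
\end{itemize}
Then $|\Lambda_t(\Phi)-\Lambda(\Phi)|\le C(\eta+\tau/t)$ for every $\FF$-Lipschitz $\Phi$.
\end{lem}

\begin{proof}
As $I$ is convex, the minimax theorem gives, for $\xi\in\MM_1(V)$,
\begin{equation}\label{minimax}
\inf_\nu\{I(\nu)+\|\xi-\nu\|_\FF\}=\max_{f\in\FF}\{\xi(f)-\Lambda(f)\}.
\end{equation}
Fix unit vectors $\phi,\psi\ge0$ and let $\pp^*=\phi(X_0)\psi(X_t)\pp_\mu$. By the Feynman--Kac formula,
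\begin{equation}\label{FK}
\int e^{tL_t(f)}d\pp^*=\langle\phi,e^{t(\LL+f)}\psi\rangle_\mu\le e^{t\Lambda(f)}\quad\text{for all }f.
\end{equation}
Put $\qq_f=e^{t(L_t(f)-\Lambda(f))}\pp^*$ and $Y_f(u)=t(L_t-\nu_f)(u)$. Then $\qq_f$ has mass at most one, and $\int e^{Y_f(u)}d\qq_f\le e^{tR_f(u)}$. By (a), Lemma \ref{chain} applies to $\qq_f$ and $Y_f$.

\emph{Upper bound.} For all $\xi$ and $\nu$ we have $\Phi(\xi)\le\Lambda(\Phi)+I(\nu)+\|\xi-\nu\|_\FF$. Hence by \eqref{minimax},
$$\Phi(L_t)\le\Lambda(\Phi)+2\eta+\max_{f'\in\NN}\{L_t(f')-\Lambda(f')\}.$$
Let $T$ and $f$ be as in (c). Since $R_f\ge0$, every $f'\in T$ satisfies
$$t(L_t(f')-\Lambda(f'))\le t(L_t(f)-\Lambda(f))+Y_f(f'-f).$$
Summing over the sets $T$ and applying Lemma \ref{chain} to each, we obtain
$$\int e^{t\Phi(L_t)}d\pp^*\le e^{t\Lambda(\Phi)+2t\eta}\sum_T\int\exp\Big(\max_{f'\in T}Y_f(f'-f)\Big)d\qq_f\le e^{t\Lambda(\Phi)+2t\eta+C\tau}.$$

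\emph{Lower bound.} Let $\nu^*$ maximize $\Phi-I$. Then $I(\nu)+\|\nu^*-\nu\|_\FF\ge I(\nu^*)$ for all $\nu$. By \eqref{minimax}, some $f\in\FF$ satisfies $\nu^*(f)-\Lambda(f)=I(\nu^*)$, and therefore $\nu^*=\nu_f$. Take $\phi=\psi=h_f$, so that $\qq_f$ is a probability. Jensen's inequality yields
\begin{equation}\label{lower}
\Lambda_t(\Phi)\ge\int\big(\Phi(L_t)-L_t(f)+\Lambda(f)\big)d\qq_f\ge\Lambda(\Phi)-2\int\|L_t-\nu_f\|_\FF\,d\qq_f .
\end{equation}
Choose $f_0\in\NN$ with $\|f_0\|_\infty\le\eta$. Then
$$\|L_t-\nu_f\|_\FF\le4\eta+t^{-1}\max_{f'\in\NN}Y_f(f'-f_0),$$
and (b) together with the first part of Lemma \ref{chain} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flowthm}]
Take $p_f=p=\sqrt{72\vartheta t}\,\|\cdot\|_{\rm G}$ and $\tilde p_f=0$. Condition (a) is Lemma \ref{pert}(ii). Let $\gamma=\gamma_2(\NN,p)$, and let $k\ge0$ be minimal with $2^k\ge\gamma$. The $k$-th partition of an optimal admissible sequence has at most $e^{2\gamma}$ parts (a single one if $k=0$). Their squared diameters are at most $2^{-k}\gamma^2\le\gamma$. So Lemma \ref{key} applies with $\tau=2\gamma$. The last assertion follows from Lemma \ref{pert}(iii).
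\end{proof}

For Theorem \ref{main} we must bound the complexity of $\FF_\rho$ by the matching rate. We use the following fact. If $u$ has oscillation at most $R$ and $n\sigma_\nu(u)^2\ge R^2/300$, then
\begin{equation}\label{anti}
\ee|\hat\nu_n(u)-\nu(u)|\ge\frac{\sigma_\nu(u)}{18\sqrt n}.
\end{equation}
Indeed $S=n(\hat\nu_n-\nu)(u)$ has variance $v=n\sigma_\nu(u)^2$ and $\ee S^4\le3v^2+R^2v\le303v^2$, while $\ee|S|\ge v^{3/2}(\ee S^4)^{-1/2}$ by H\"older's inequality.

\begin{lem}\label{gauss}
Let $n\ge1$ be an integer. If $\nu$ gives mass at least $1/(2n)$ to each point of its support, then $\gamma_2(\FF_\rho,\sigma_\nu)\le C\sqrt n\,M(\nu,n)$.
\end{lem}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{\FF_\rho}$ and $v_x=\delta_x-\nu$. Take, all independent, samples $x_i$ from $\nu$, random signs $\eps_i$, and a Poisson variable $N$ of mean $2n$. By symmetrization,
$$\ee\Big\|\sum_{i\le N}\eps_iv_{x_i}\Big\|\le\ee\lceil N/n\rceil\cdot2nM(\nu,n)\le6nM(\nu,n).$$
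The sum equals $\sum_x\xi_xv_x$ with independent $\xi_x$. Let $\xi$ be the difference of two independent Poisson variables of mean $1/2$. Then $\xi_x$ is a sum of $m_x=\lfloor2n\nu(x)\rfloor\ge n\nu(x)$ independent copies of $\xi$ and of an independent centered remainder. By Jensen's inequality, the remainders may be dropped.

A standard Gaussian variable $\zeta$ satisfies $\pp(|\zeta|>s)\le C\,\pp(|\xi|>s)$ for all $s\ge0$. By the comparison principle for symmetric variables \cite[Lemma 4.6]{LT}, replacing each copy of $\xi$ by a copy of $\zeta$ multiplies the mean norm by at most $C$. Thus
$$\ee\Big\|\sum_x\sqrt{\nu(x)}\,\zeta_xv_x\Big\|\le\frac1{\sqrt n}\ee\Big\|\sum_x\sqrt{m_x}\,\zeta_xv_x\Big\|\le C\sqrt n\,M(\nu,n).$$
The left side is the mean supremum of a Gaussian process on $\FF_\rho$ with $L^2$-distance $\sigma_\nu$. It remains to use (T2).
\end{proof}

\begin{lem}\label{net}
For each integer $n\ge1$ there are $\delta\le CM(n)$ and a finite $\delta$-net $\NN\subset\FF_\rho$ for $\|\cdot\|_\infty$ such that, for all $s>0$ and $\nu\in\MM_1(V)$,
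$$\log N(\NN,\|\cdot\|_\infty,s)\le n\min(1,\delta^2/s^2),\qquad\gamma_2(\NN,\sigma_\nu)\le\sqrt n\,\delta .$$
\end{lem}

\begin{proof}
Let $\nu$ be uniform on $m$ points at mutual distances greater than $s$, where $2\le m\le2n$. Then $W_1(\hat\nu_n,\nu)\ge\frac s2\sum_x|\hat\nu_n(x)-\nu(x)|$, so \eqref{anti} gives $M(n)\ge c_1s\sqrt{m/n}$ with $c_1$ universal.

Put $s_j=2^jM(n)/c_1$ and $S_{-1}=V$. For $j\ge0$, let $S_j$ be a maximal subset of $S_{j-1}$ that contains $o$ and has mutual distances greater than $s_j$. The preceding bound, used first with $m=n+1$, gives $|S_j|\le n$, and then $|S_j|-1\le n4^{-j}$.

As in Kolmogorov and Tikhomirov \cite{KT}, encode $f\in\FF_\rho$ at level $i$ by the integers $\lfloor f(x)/s_i\rfloor$, $x\in S_i\setminus\{o\}$. Each $x\in S_i$ is within $2s_i$ of $S_{i+1}$. So, given the code of level $i+1$, the value $f(x)$ lies in an interval of length $6s_i$, and its integer has at most $7$ possible values. The number of codes of level $j$ is therefore at most
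$$\prod_{i\ge j}7^{\,n4^{-i}}\le\exp(3n4^{-j}).$$
Every point is within $2s_j$ of $S_j$, so functions with the same code of level $j$ differ by at most $5s_j$. Let $\NN$ contain one function for each code of level $1$. The net property and the entropy bound then hold for every $\delta\ge18s_0$.

Let $\pi:V\to S_0$ be a nearest point map. Given $\nu$, let $\nu'$ be the average of $\nu\circ\pi^{-1}$ and the uniform measure on $S_0$. For $f,f'\in\FF_\rho$,
$$\sigma_\nu(f-f')\le\sqrt2\,\sigma_{\nu'}(f-f')+2s_0 .$$
Take an optimal admissible sequence for $(\NN,\sigma_{\nu'})$, and replace its partitions by singletons as soon as $2^k\ge2n$. This shows that
$$\gamma_2(\NN,\sigma_\nu)\le\sqrt2\,\gamma_2(\NN,\sigma_{\nu'})+C\sqrt n\,s_0.$$
Lemma \ref{gauss} applies to $\nu'$ and bounds the right side by $C\sqrt n\,M(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n=\lfloor gt/4\rfloor$. Both $\Lambda_t(\Phi)$ and $\Lambda(\Phi)$ lie between $\min\Phi$ and $\max\Phi$. If $n=0$ this suffices, since $\diam V\le2M(1)\le8M(gt)$.

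Let $n\ge1$ and $b=n/t\le g/4$. By \eqref{mono}, $M(n)\le8M(gt)$. Lemma \ref{net}, after scaling, gives a $\delta$-net $\NN$ of $\FF=\lambda\FF_\rho$ with $\delta\le C\lambda M(gt)$. Take
$$p_f=\sqrt{t/b}\;\sigma_{\nu_f},\qquad\tilde p_f=\|\cdot\|_\infty/b .$$
Condition (a) of Lemma \ref{key} follows from Lemma \ref{pert}(i). Further, $\gamma_2(\NN,p_f)\le t\delta$, and $\gamma_1(\NN,\tilde p_f)\le Cn\delta/b=Ct\delta$ by (T1).

To check (c), suppose first that $\delta\le c_0^2b$. Split $\NN$ into at most $e^{n\delta/b}=e^{t\delta}$ sets of $\|\cdot\|_\infty$-diameter at most $\sqrt{b\delta}$. Their squared $p_f$-diameters are at most $t\delta$, and their $\tilde p_f$-diameters are at most $c_0$. If $\delta>c_0^2b$, use singletons; there are at most $e^n\le e^{t\delta/c_0^2}$ of them. In both cases Lemma \ref{key} applies with $\eta=\delta$ and $\tau=Ct\delta$.

The last assertion follows from Lemma \ref{pert}(iii), as $\|f\|_{\rm G}^2\le\cG\lambda^2$.
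\end{proof}

For the stationary process, the log-Sobolev constant pays for the change of initial law.

\begin{cor}
Under the assumptions of Theorem \ref{main},
$$-C\lambda M(gt)-\frac{4c_{\rm LS}\cG\lambda^2}t\le\frac1t\log\ee_\mu e^{t\Phi(L_t)}-\Lambda(\Phi)\le C\lambda M(gt).$$
\end{cor}

\begin{proof}
The upper bound follows from \eqref{beta}, and the case $gt<4$ is trivial as before. For the lower bound, repeat \eqref{lower} with $\pp_\mu$ in place of $\pp^*$. Under $\qq_f$ both $X_0$ and $X_t$ have law $\nu^*$, so this subtracts $t^{-1}{\rm Ent}_\mu(h_f^2)\le2c_{\rm LS}I(\nu^*)/t$. Finally
$$I(\nu^*)\le\Phi(\nu^*)-\Phi(\mu)\le\lambda\sqrt{2\cG I(\nu^*)},$$
so that $I(\nu^*)\le2\cG\lambda^2$.
\end{proof}

The same proof gives a form of Sanov's theorem, with no restriction on $\lambda$. Here $H$ denotes relative entropy.

\begin{cor}
Let $\mu$ be a probability measure on a compact metric space. For every integer $n\ge1$ and every $\Phi$ that is $\lambda$-Lipschitz for $W_1$,
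$$\Big|\frac1n\log\ee\, e^{n\Phi(\hat\mu_n)}-\sup_\nu\{\Phi(\nu)-H(\nu|\mu)\}\Big|\le C\lambda M(n).$$
\end{cor}

\begin{proof}
Replace $t$, $L_t$, $I$, $\pp^*$ by $n$, $\hat\mu_n$, $H(\cdot|\mu)$, $\mu^{\otimes n}$, and work with continuous functions. Then $\Lambda(f)=\log\mu(e^f)$, $\nu_f=e^{f-\Lambda(f)}\mu$, and \eqref{FK} becomes an equality. Since $e^x\le1+x+x^2$ for $|x|\le1$, the estimate of Lemma \ref{pert}(i) holds with $2$ in place of $\gap(f)$. The set $\FF_\rho$ is compact and $H(\cdot|\mu)$ is convex and weakly lower semicontinuous, so \eqref{minimax} holds and $\nu^*$ exists. Finiteness of $V$ plays no other role in the proof of Theorem \ref{main}.
\end{proof}

\section{Transportation inequalities and concentration}

In this section $\alpha:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, with right derivative $\alpha'$. We assume the transportation-information inequality
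\begin{equation}\label{WI}
\alpha(W_1(\nu,\mu))\le I(\nu),\qquad\nu\in\MM_1(V).
\end{equation}
The main case is $\alpha(r)=r^2/(2\cG)$.

\subsection{Concentration with the exact exponent}

\begin{cor}\label{exact}
Assume \eqref{WI}. Let $r,t,g>0$, and suppose that $\gap(f)\ge g$ for all $\alpha'(r)$-Lipschitz $f$. Then for every initial law $\beta$,
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+CM(gt)\big)\le\|d\beta/d\mu\|_2\,e^{-t\alpha(r)}.$$
\end{cor}

\begin{proof}
Let $\lambda=\alpha'(r)$ and $\Phi=\lambda W_1(\cdot,\mu)$. By convexity, $\Lambda(\Phi)\le\lambda r-\alpha(r)$. Combine Theorem \ref{main}, \eqref{beta} and Markov's inequality.
\end{proof}

\subsection{Concentration at all levels}

The next result involves only the spectral gap of $\LL$ and the matching rate of $\mu$.

\begin{thm}\label{conc}
For all $t>0$, $\lambda\ge0$ and $\eps\in(0,1)$,
\begin{equation}\label{concmgf}
\Lambda_t\big(\lambda W_1(\cdot,\mu)\big)\le\sup_\nu\{\lambda W_1(\nu,\mu)-(1-\eps)I(\nu)\}+C\lambda M(\mu,\eps t/\cP).
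\end{equation}
Consequently, if \eqref{WI} holds, then for all $r>0$ and all initial laws $\beta$,
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+CM(\mu,\eps t/\cP)\big)\le\|d\beta/d\mu\|_2\,e^{-(1-\eps)t\alpha(r)}.$$
\end{thm}

The quantity $M(\mu,n)$ hardly sees remote regions of small mass, where the process may stay during a large deviation. We handle them by replacing each Lipschitz function by its largest extension from a net adapted to $\mu$. The net is given by the following lemma.

\begin{lem}\label{adapted}
Let $n\ge2$ be an integer and $M=M(\mu,n)$. There are a base point $o$, a set $S\subset V$ and a nearest point map $\pi:V\to S$ such that, with $d_S(x)=\rho(x,\pi x)$,
$$\mu(d_S)\le8M,\quad\gamma_2\big(\FF_\rho,\sigma_\mu(\,\cdot\circ\pi)\big)\le C\sqrt n\,M,\quad\gamma_1\big(\FF_\rho,\|\cdot\circ\,\pi\|_\infty\big)\le CnM .$$
\end{lem}

\begin{proof}
\emph{Step 1: nets.} Let $a_k=\min(10^{6k}/n,\,2/3)$, and let $\ell$ be the first index with $a_\ell=2/3$. Let $r_k(x)$ be the least radius of a closed ball around $x$ with mass at least $a_k$. The function $r_k$ is $1$-Lipschitz, and $r_k\le r_{k+1}$.

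Run through $V$ in increasing order of $r_k$, and keep $x$ if it is farther than $2r_k(x)$ from all points kept before. Call the resulting set $S_k$, and let $\pi_k$ be a nearest point map onto it. Then $\rho(x,\pi_kx)\le2r_k(x)$. The fiber of $z\in S_k$ contains the closed ball of radius $r_k(z)$ around $z$, so it has mass at least $a_k$. In particular $S_\ell$ is a single point, which we take as $o$. Put $S=S_0$ and $\pi=\pi_0$.

A sample of size $n$ misses the open ball of radius $r_0(x)$ around $x$ with probability at least $(1-1/n)^n\ge1/4$. Also, $W_1(\hat\mu_n,\mu)$ is at least the $\mu$-mean distance to the sample. Hence $\mu(r_0)\le4M$, which gives the first bound. It follows that
$$M(\mu\circ\pi^{-1},n)\le M+2\mu(d_S)\le17M,$$
and Lemma \ref{gauss} gives the second bound.

\emph{Step 2: $\mu(r_k)\le C10^{3k}M$ for $k\le\ell$.} Fix $k<\ell$, and put $R=r_{k+1}$ and $U=\{R>100r_k\}$. Run through $U$ in increasing order of $R$, and keep $x$ if it is farther than $R(x)/4$ from all points kept before. Let $U_0$ be the resulting set. Each $x\in U$ is within $R(x)/4$ of some $z\in U_0$, and then $R(x)\le\frac43R(z)$ and $\rho(x,z)<R(z)$. Therefore
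$$\mu(R1_U)\le\frac43a_{k+1}\sum_{z\in U_0}R(z).$$
Let $u_z=(R(z)/8-\rho(\cdot,z))_+$. Distinct points of $U_0$ satisfy $\rho(z,z')>(R(z)+R(z'))/8$, so every sum $\sum_z\pm u_z$ is $1$-Lipschitz. The function $u_z$ is at least $R(z)/10$ on a set of mass at least $a_k$, and it vanishes on a set of mass at least $1/3$. Thus $\sigma_\mu(u_z)^2\ge a_kR(z)^2/300$, and by \eqref{anti},
$$M\ge\sum_{z\in U_0}\ee|\hat\mu_n(u_z)-\mu(u_z)|\ge c\sqrt{a_k/n}\sum_{z\in U_0}R(z).$$
We obtain $\mu(r_{k+1})\le100\mu(r_k)+C10^{3k}M$, and the claim follows by induction.

\emph{Step 3: the third bound.} For $k<\ell$, $z\in S_k$ and $\pi_ky=z$, we have $r_{k+1}(z)\le r_{k+1}(y)+2r_k(y)\le3r_{k+1}(y)$. Averaging over the fibers gives
$$\sum_{z\in S_k}\rho(z,\pi_{k+1}z)\le\frac{6\mu(r_{k+1})}{a_k}\le C10^{-3k}nM.$$
Associate with $f\in\FF_\rho$ the vector with coordinates $2^{k+1}(f(z)-f(\pi_{k+1}z))$, where $k<\ell$ and $z\in S_k$. By telescoping, the $\ell^\infty$-distance between two such vectors is at least $\max_S|f-f'|$. The vectors lie in a box whose side lengths $w_i$ have sum at most $CnM$. Since $\int_0^{w}\log\lceil w/s\rceil\,ds\le2w$, the bound on $\gamma_1$ follows from (T1).
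\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
We may assume that $\lambda>0$. Let $\Sigma$ be the supremum in \eqref{concmgf}, and let $n=\lfloor\eps t/(4\cP)\rfloor$.

Suppose that $n\le1$. The function $\varphi(x)=\mu(\rho(x,\cdot))$ is $1$-Lipschitz, and $W_1(L_t,\mu)\le L_t(\varphi)$. So the left side of \eqref{concmgf} is at most $\Lambda(\lambda\varphi)\le\Sigma+\lambda\mu(\varphi)$. This suffices, because $\mu(\varphi)=M(\mu,1)\le8M(\mu,\eps t/\cP)$.

Let now $n\ge2$ and $b=n/t$. Take $S$ and $\pi$ from Lemma \ref{adapted}, and put
$$\FF=\lambda\FF_\rho,\qquad p(u)=\sqrt{t/b}\;\sigma_\mu(u\circ\pi),\qquad\tilde p(u)=\|u\circ\pi\|_\infty/b .$$
By that lemma and \eqref{mono}, there is $\tau\le Ct\lambda M(\mu,\eps t/\cP)$ with
$$\gamma_2(\FF,p)+\gamma_1(\FF,\tilde p)+t\lambda\mu(d_S)<\tau .$$
Let $k\ge0$ be minimal with $2^k\ge\tau/c_0$, and intersect the $k$-th partitions of nearly optimal admissible sequences for $p$ and $\tilde p$. This splits $\FF$ into at most $e^{4\tau/c_0}$ sets $T$ with $\diam(T,p)^2\le\tau$ and $\diam(T,\tilde p)\le c_0$.

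For $f\in\FF$ put
$$\bar f(x)=\min_{z\in S}\{f(z)+\lambda\rho(x,z)\}.$$
This function is $\lambda$-Lipschitz, equals $f$ on $S$, and satisfies $f\le\bar f\le f+2\lambda d_S$. Moreover $\|\bar f-\bar f'\|_\infty\le\max_S|f-f'|$.

Fix $T$ and $f_0\in T$. For $f\in T$, the function $u=\bar f-\bar f_0$ is $2\lambda$-Lipschitz and bounded by $c_0b\le b/4$. Hence
$$|u-u\circ\pi|\le w:=\min(2\lambda d_S,\,b/2).$$
With $Y(u)=t(L_t-\mu)(u\circ\pi)$, we conclude that
\begin{equation}\label{split}
t(L_t-\mu)(f)\le t(L_t-\mu)(\bar f_0)+Y(f-f_0)+tL_t(w)+4\tau .
\end{equation}

Let $\pp^*$ be as in \eqref{FK}, and put $\qq=\exp\big(t(L_t-\mu)(\bar f_0)-t\Sigma\big)\pp^*$. For all $\nu$ we have $(\nu-\mu)(\bar f_0)-\Sigma\le(1-\eps)I(\nu)$. So \eqref{FK} and Lemma \ref{pert}(i), applied at the zero potential, give
$$\int e^{tL_t(u)}d\qq\le e^{t\eps\Lambda(u/\eps)}\le e^{t\mu(u)+t\sigma_\mu(u)^2/b}\quad\text{if }\|u\|_\infty\le b.$$
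In particular $\qq$ has mass at most one, and $\int e^{2tL_t(w)}d\qq\le e^{4t\mu(w)}\le e^{8\tau}$. Also Lemma \ref{chain} applies, and
$$\int\exp\Big(2\sup_{f\in T}Y(f-f_0)\Big)d\qq\le e^{C\tau}.$$
By \eqref{split} and the Cauchy--Schwarz inequality,
$$\int\exp\Big(t\sup_{f\in T}(L_t-\mu)(f)\Big)d\pp^*\le e^{t\Sigma+C\tau}.$$
Summing over $T$ proves \eqref{concmgf}.

For the tail bound, take $\lambda=(1-\eps)\alpha'(r)$. Then $\Sigma\le\lambda r-(1-\eps)\alpha(r)$, and we use \eqref{beta} and Markov's inequality.
\end{proof}

The path estimates for single observables now apply to the whole occupation measure. Given random self-avoiding paths $\gamma_{xy}$ and a symmetric length function $w>0$ on $E$, write $|\gamma_{xy}|_w=\sum_{\e\in\gamma_{xy}}w(\e)$ and
$$K_j=\max_{\e\in E}\frac1{Q(\e)w(\e)}\ee^\gamma\sum_{x\ne y}1_{\gamma_{xy}}(\e)\rho(x,y)^j|\gamma_{xy}|_w\,\mu(x)\mu(y),\qquad j=0,2.$$
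It is known that $\cP\le K_0$ \cite{DS,Ka} and $\cG\le K_2$ \cite[Theorem 3.1]{MWW}.

\begin{cor}
For all $t,r>0$, $\eps\in(0,1)$ and initial laws $\beta$,
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+CM(\mu,\eps t/K_0)\big)\le\|d\beta/d\mu\|_2\,e^{-(1-\eps)tr^2/(2K_2)}.$$
If $8K_0r^2\le K_2$, then also
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+CM(t/K_0)\big)\le\|d\beta/d\mu\|_2\,e^{-tr^2/(2K_2)}.$$
Both statements remain true with $(\cP,\cG)$ in place of $(K_0,K_2)$.
\end{cor}

\begin{proof}
Take $\alpha(r)=r^2/(2K_2)$ in Theorem \ref{conc} and Corollary \ref{exact}, and use \eqref{mono}. In the second case $\lambda=r/K_2$ satisfies $8\cP\cG\lambda^2\le1$, so $g=1/(2K_0)$ is allowed.
\end{proof}

\section{Several examples}

Below ${\rm TV}(\nu,\nu')=\frac12\sum_x|\nu(x)-\nu'(x)|$. We use the elementary inequality
\begin{equation}\label{hell}
{\rm TV}(\nu,\nu')^2\le1-\Big(\sum_x\sqrt{\nu(x)\nu'(x)}\Big)^2 .
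\end{equation}

\subsection{Sharpness}

\begin{example}[Complete graph]
Let $(V,\rho)$ be any finite metric space and let $t>0$. Choose $\mu$ of full support with $M(\mu,t)\ge M(t)/2$, and let $q(x,y)=\mu(y)$, so that $\cP=1$. Then $L_t$ is a weighted empirical measure of $N$ independent samples, where $N-1$ is Poisson of mean $t$. Given $N$, the weights are exchangeable and independent of the samples. Since $\pp(N\le4\lceil t\rceil)\ge1/2$, Jensen's inequality and \eqref{mono} give
$$\ee_\mu W_1(L_t,\mu)\ge\ee M(\mu,N)\ge M(\mu,t)/8 .$$
For $\Phi=\lambda W_1(\cdot,\mu)$ we thus have $\Lambda_t(\Phi)\ge\lambda M(\mu,t)/8$, while $\Lambda(\Phi)\le\cG\lambda^2/2$. For small $\lambda$ we may take $g=1/2$, and then
$$\Lambda_t(\Phi)-\Lambda(\Phi)\ge c\lambda M(gt).$$
So the error in Theorem \ref{main} has the correct order for every metric space and every $t$. The same holds for \eqref{concmgf} with $\eps$ fixed.
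\end{example}

\begin{example}[Star with slowly connected leaves]
Here the gap of $\LL$ does not suffice in Theorem \ref{main}. Fix $t\ge1$, $\eta=t^{-1/3}$ and $m=\lceil4(1+\eta t)\rceil$. Let $V=\{o\}\cup B$ with $|B|=m$. For distinct $x,y\in B$ put
$$\rho(o,x)=1,\quad\rho(x,y)=\eta,\quad q(x,o)=1,\quad q(x,y)=\frac\eta m,\quad q(o,x)=\frac\zeta m,$$
where $\zeta>0$ is small. The nonzero eigenvalues of $-\LL$ are $1+\zeta$ and $1+\eta$, so $\cP\le1$. Also
$$M(t)\le C\big(t^{-1/2}+\eta\sqrt{m/t}\big)\le Ct^{-1/2}.$$

Let $\upsilon$ be uniform on $B$, and consider the $4$-Lipschitz functional $\Phi(\nu)=3\nu(B)+W_1(\nu,\upsilon)$. Write $\nu=\theta\delta_o+(1-\theta)\nu'$ with $\nu'\in\MM_1(B)$, and let $z^2$ be the right side of \eqref{hell} for the pair $\nu',\upsilon$, with $z\ge0$. As $\zeta\to0$, $I(\nu)$ tends uniformly to $(1-\theta)(1+\eta z^2)$. Further, $W_1(\nu,\upsilon)\le\theta+(1-\theta)\eta z$. Hence $\limsup_{\zeta\to0}\Lambda(\Phi)\le2+\eta/4$.

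Now take $\phi=\psi=1_B/\sqrt{\mu(B)}$. Started in $B$, the process stays there up to time $t$ with probability $e^{-t}$. Conditionally on this, it visits at most $1+\eta t\le m/4$ points on average. By Jensen's inequality, $\Lambda_t(\Phi)\ge2+3\eta/4$. For small $\zeta$ we get
$$\Lambda_t(\Phi)-\Lambda(\Phi)\ge\tfrac13t^{-1/3},$$
which is much larger than $M(t/\cP)$ when $t$ is large.
\end{example}

\begin{example}[Two layers]
There is no universal $C$ for which
\begin{equation}\label{false}
\pp_\mu\big(W_1(L_t,\mu)\ge C\,\ee_\mu W_1(L_t,\mu)+r\big)\le Ce^{-tr^2/(C\cG)}
\end{equation}
always holds. Let $V=\{0,1\}\times\{1,\dots,m\}$ and $\rho(x,y)=1_{x_2\ne y_2}+m^{-1}1_{x\ne y}$. The first coordinate jumps from $1$ to $0$ at rate $1$, and back at rate $\zeta$. The second is resampled from the uniform law $\upsilon$, at rate $m^2$ in layer $0$ and at rate $\sqrt m$ in layer $1$. Then $\mu$ is a product measure and $\cP\le1$.

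Let $\nu^{(2)}$ be the second marginal of $\nu$. Applying \eqref{hell} in each layer and also on $V$, we find
$$W_1(\nu,\mu)\le{\rm TV}(\nu^{(2)},\upsilon)+m^{-1}{\rm TV}(\nu,\mu)\le(m^{-1/4}+m^{-1})\sqrt{I(\nu)}.$$
Thus $\cG\to0$ as $m\to\infty$. Take $t=1$. With probability at least $1-2\zeta$ the process stays in layer $0$, and on this event $W_1(L_1,\mu)\to0$ in probability. With probability $\zeta/(e(1+\zeta))$ it stays in layer $1$, and on this event $W_1(L_1,\mu)\to1$ in probability. So \eqref{false} fails for $r=1/2$, $\zeta=1/(8C)$ and $m$ large.
\end{example}

\subsection{The torus}

Let $V=\zz_N^d$, where $N\ge4$ is a power of two. Let $\rho$ be the graph distance divided by $N$, and let $q(x,y)=N^2$ for neighbors. This is the scaling under which the process approaches Brownian motion. In this subsection constants may depend on $d$. For $t\ge2$ put
$$\delta_t=\begin{cases}t^{-1/2},&d\le3,\\ t^{-1/2}\log t,&d=4,\\ t^{-1/(d-2)},&d\ge5.\end{cases}$$

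\begin{cor}
For each $\lambda_0>0$ there is a constant $C(d,\lambda_0)$, independent of $N$, such that
$$|\Lambda_t(\Phi)-\Lambda(\Phi)|\le C(d,\lambda_0)\lambda\delta_t$$
for all $t\ge2$, $\lambda\le\lambda_0$ and $\lambda$-Lipschitz $\Phi$. Moreover, for all $t\ge2$, $r>0$ and $\beta$,
$$\pp_\beta\big(W_1(L_t,\mu)\ge r+C(d)\delta_t\big)\le\|d\beta/d\mu\|_2\,e^{-tr^2/(2\cG)}.$$
\end{cor}

\begin{proof}
Let $u$ have mean zero on each dyadic cube with $2^{-j}N$ points per side. Inside each cube, average $u$ successively along the $d$ coordinate directions. Each step is carried by a flow along lattice lines, given by partial sums. This produces a flow with $\|J\|_\infty\le2^{1-j}\|u\|_\infty/N$. Since the total jump rate is $2dN^2$, \eqref{flow} gives
$$\|u\|_{\rm G}\le C2^{-j}\|u\|_\infty .$$

Expand $f\in\FF_\rho$ into dyadic martingale differences $f_j$, $j\ge0$. Then $f_j$ has mean zero on the cubes of level $j$, satisfies $\|f_j\|_\infty\le C2^{-j}$, and lies in a space of dimension at most $C2^{jd}$. Approximate $f_j$ in this space with uniform precision $2^{-j}8^{j-m}$ for $j<m$, and discard the other terms. The error in $\|\cdot\|_{\rm G}$ is at most $C4^{-m}$, and the number of approximations is at most $\exp(C2^{md})$. Hence $\FF_\rho$ has bounded $\|\cdot\|_{\rm G}$-diameter, and
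$$\log N(\FF_\rho,\|\cdot\|_{\rm G},s)\le Cs^{-d/2}.$$
The same approximations give an $\eta$-net $\NN$ for $\|\cdot\|_\infty$ with $\log|\NN|\le C\eta^{-d}$. By (T1),
$$\gamma_2(\NN,\|\cdot\|_{\rm G})\le C\int_0^C\min(\eta^{-d/2},s^{-d/4})\,ds.$$
With $\eta=t^{-1/\max(2,d-2)}$ we obtain $\eta+t^{-1/2}\gamma_2(\NN,\|\cdot\|_{\rm G})\le C\delta_t$.

By Fourier expansion, the kernel of $e^{\LL}$ with respect to $\mu$ lies between two positive constants. So, for $\lambda$-Lipschitz $f$, the ratio of the smallest to the largest value of the kernel of $e^{\LL+f}$ is at least $\theta=ce^{-d\lambda}$. The ground state transform of $e^{\LL+f}$ then satisfies Doeblin's condition with constant $\theta^2$, whence $\gap(f)\ge\theta^2$. Theorem \ref{flowthm} now gives the first claim.

For the second, only $r\le\diam V=d/2$ matters. Testing the density $1+\cos(2\pi x_1/N)$ shows that $\cG\ge c$. So $\lambda=r/\cG$ is bounded, and we argue as in Corollary \ref{exact}.
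\end{proof}

For $d\ne4$, $\delta_t$ is the rate at which the occupation measure of Brownian motion itself converges in Wasserstein distance \cite{WZ}. We do not know the optimal power of the logarithm when $d=4$.

\end{document}
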